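# Coolability and Controllability of Infinite Dimensional Open Quantum Systems with Switchable Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which kinds of dissipation allow a quantum system to be steered from any state to any other? We consider infinite dimensional systems whose Hamiltonian part is strongly approximately operator controllable and whose noise consists of finitely many bounded Lindblad terms, switched on and off together. We prove that all states can be cooled arbitrarily close to a pure state if and only if two obstructions are absent. One is a "second law": the noise contracts a symmetric norm that is strictly weaker than the trace norm. The other is a "third law": the flow into a pure state is bounded by a fixed multiple of the flow out of it. For a single Lindblad term, or for compact ones, the same criterion characterizes approximate controllability on all density operators, and the second law fails as soon as the entropy of one state can be lowered. In particular, a single compact term gives controllability exactly when it is not normal. Finally, for an open dense set of single bounded terms, every quantum channel, Markovian or not, is a strong limit of controlled evolutions.

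## 1. Introduction and Overview

### 1.1 Switchable Noise as a Control Resource

Hamiltonian control preserves the eigenvalues of a density operator, so any task that changes them has to draw on dissipation. A standard model is the GKSL equation [7, 12] with switchable noise,

$$\dot\rho=-i\Big[H_0+\sum_{j=1}^m u_j(t)H_j,\rho\Big]-\gamma(t)\,\Gamma(\rho),\qquad \Gamma(\rho)=\sum_{k=1}^r\Big(\tfrac12(V_k^\dagger V_k\rho+\rho V_k^\dagger V_k)-V_k\rho V_k^\dagger\Big).$$

We call this control system $\Sigma$ and assume throughout:

- **(A1)** The Hilbert space $\mathcal H$ is separable and infinite dimensional. The drift $H_0$ is selfadjoint and may be unbounded. The $H_j$ with $j\ge1$ are selfadjoint and bounded, and the amplitudes $u_j$ are real and piecewise constant.
- **(A2)** The noise-free propagators are strongly dense in the unitary group. Sufficient conditions are given in [9].
- **(A3)** The $V_1,\dots,V_r$ are finitely many bounded operators, and $\gamma(t)\in\{0,1\}$ is piecewise constant.

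Let $\mathbb D(\mathcal H)$ be the set of states and put $T_t=e^{-t\Gamma}$. Let $\mathcal S$ be the closure of the semigroup of controlled evolutions in the *strong* topology, that of pointwise convergence in trace norm. Closures of reachable sets are taken in trace norm. We call $\Sigma$

- *coolable* if $\overline{\mathfrak{reach}}(\rho)$ contains a pure state for every state $\rho$;
- *controllable* if $\overline{\mathfrak{reach}}(\rho)=\mathbb D(\mathcal H)$ for every state $\rho$;
- *universal* if $\mathcal S$ contains every quantum channel.

In finite dimensions, switchable amplitude damping gives controllability [2, 5]; see [3, 4] for recent developments, including non-normal single-qubit terms. Malvetti, vom Ende, Dirr and Schulte-Herbrüggen [14] settled coolability in finite dimensions. It holds if and only if the $V_k$ have a common eigenvector that is not a common eigenvector of the $V_k^\dagger$. Universality is impossible there, since some channels are not limits of Markovian evolutions [23].

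In infinite dimensions, vom Ende, Dirr, Keyl and Schulte-Herbrüggen [21] treated one compact normal term $V\neq0$. They proved that $\overline{\mathfrak{reach}}(\rho_0)$ is then the set of states majorized by $\rho_0$. Non-compact, non-normal and collectively switched terms lie outside their theorem, and the survey [10] lists the infinite dimensional theory as needing further work. The criterion of [14] does not carry over. We will meet controllable systems whose Lindblad term has no eigenvector at all, as well as an obstruction that the finite dimensional criterion does not see.

Our goal is an exact criterion for coolability under (A1)–(A3), together with its consequences for controllability and universality.

### 1.2 Main Results

Let $\mathcal B^1_+$ denote the cone of positive trace-class operators.

**Definition 1.** A *gauge* is a non-zero map $N:\mathcal B^1_+\to[0,\infty)$ that is subadditive, positively homogeneous, order preserving, unitarily invariant and bounded by the trace. It is a *Lyapunov gauge* if $N(T_t\rho)\le N(\rho)$ for all $\rho$ and $t\ge0$.

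Up to normalization, gauges are the restrictions of symmetric norms [18] to $\mathcal B^1_+$. The Schatten norms are examples.

**Definition 2.**

(a) The noise *obeys the second law* if it has a Lyapunov gauge $N$ with $\inf_{\rho\in\mathbb D(\mathcal H)}N(\rho)=0$.

(b) It *obeys the third law* if there is $M\geq1$ such that

$$\sum_k(V_k-\lambda_k)(V_k-\lambda_k)^\dagger\le M\sum_k(V_k-\lambda_k)^\dagger(V_k-\lambda_k)\qquad\text{for all }\lambda\in\mathbb C^r.\tag{1}$$

(c) It *has a quiet sector* if there are $\lambda\in\mathbb C^r$ and an orthonormal sequence $(\xi_n)$ with $\|(V_k-\lambda_k)\xi_n\|\to0$ for all $k$.

The two laws are named by analogy. A thermal pair $V_1=L$, $V_2=cL^\dagger$ with $0<c\le1$ satisfies (1) with the Boltzmann factor $M=c^{-2}$. For $r=1$, condition (1) is known in operator theory as $M$-hyponormality [22].

A quiet sector exists whenever all $V_k$ are compact. It also exists whenever $r=1$, because each boundary point of the essential spectrum is an admissible $\lambda$ [6].

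Write $S$ for the von Neumann entropy.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) The system $\Sigma$ is coolable if and only if the noise obeys neither the second nor the third law.*

*(b) Suppose that the noise has a quiet sector. Then the second law implies $S(\sigma)\ge S(\rho)$ for all states $\rho$ and all $\sigma\in\overline{\mathfrak{reach}}(\rho)$. Moreover, the following are equivalent:*

- *(i) $\Sigma$ is coolable.*
- *(ii) $\Sigma$ is controllable.*
- *(iii) For at least one non-pure state $\rho$, the set $\overline{\mathfrak{reach}}(\rho)$ contains a pure state.*
- *(iv) The third law fails, and $S(\sigma)<S(\rho)$ for some state $\rho$ and some $\sigma\in\overline{\mathfrak{reach}}(\rho)$.*

The third law is an explicit inequality, whereas the second is an existence statement. Given a quiet sector, however, the second law lies between two explicit conditions. It holds if the noise never increases $\operatorname{tr}\rho^p$ for some $p>1$, and it fails if the noise can lower $S$. These bounds suffice to decide controllability for whole classes of noise.

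**Theorem 2.** *Assume (A1)–(A3).*

*(a) Let $r=1$ and let $V$ have countable spectrum. Then $\Sigma$ is controllable if and only if $V$ is not normal.*

*(b) Let all $V_k$ be Hilbert–Schmidt. Then $\Sigma$ is controllable if and only if the third law fails.*

*(c) Let $r=1$, $\alpha\in\mathbb R$, and $Ve_n=(1+1/n)^{\alpha/2}e_{n+1}$ for an orthonormal basis $(e_n)_{n\ge1}$. Then $\Sigma$ is controllable if and only if $\alpha\ge1$.*

Together with [21], part (a) determines the closed reachable sets for every single compact term $V\ne0$:

$$\overline{\mathfrak{reach}}(\rho_0)=\begin{cases}\{\rho\in\mathbb D(\mathcal H)\mid\rho\prec\rho_0\}&\text{if $V$ is normal,}\\ \mathbb D(\mathcal H)&\text{otherwise.}\end{cases}$$

The operators in (c) have no eigenvectors. Our last result passes from states to channels.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) Suppose that the unital $C^*$-algebra generated by the $V_k$ contains no non-zero compact operator. Then $\Sigma$ is universal if and only if the noise obeys neither law.*

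*(b) For $r=1$, the terms $V$ that make $\Sigma$ universal contain a norm-open dense subset of the bounded operators, and a dense $G_\delta$ subset of the compact operators.*

Part (a) covers all noise of the form $V_k=L_k\otimes\mathbf 1$ with an infinite dimensional second factor. Building channels from a resettable ancilla is a familiar idea [13, 4], and universal families of Kraus operators in infinite dimensions are studied in [19]. In Theorem 3, both the ancilla and its reset come from the given system and its noise.

Section 2 develops the tools, and Section 3 explains the main argument and shows that the two laws are independent. Appendix A contains technical basics and Appendix B the entropy argument. Appendices C, D and E prove Theorems 1, 2 and 3.

## 2. From Symmetric Norms via Entropy to Reachability

### 2.1 Lyapunov Gauges and Flow Rates

The first two lemmas are proved in Appendix A.

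**Lemma 1.** *$\mathcal S$ is the smallest strongly closed semigroup containing all unitary channels and all $T_t$. It contains $\operatorname{Ad}_W=W(\cdot)W^\dagger$ for every isometry $W$, and $e^{-t(i\operatorname{ad}_H+\Gamma)}$ for every selfadjoint $H$. It is unchanged when the $V_k$ are replaced by $cV_k-\lambda_k$ with $c>0$ and $\lambda\in\mathbb C^r$.*

Thus $\mathcal S=\mathcal S(V)$ depends only on the tuple $V=(V_1,\dots,V_r)$. We use this notation, and the word coolable, for tuples on any separable infinite dimensional Hilbert space.

For $\rho,\sigma\in\mathcal B^1_+$ write $\rho\rightsquigarrow\sigma$ if $\sigma\in\overline{\mathcal S\rho}$. This relation is transitive, homogeneous and closed. It depends only on the non-zero eigenvalues, since operators sharing these are limits of unitary conjugates of each other. We may therefore treat $\rho$ as a list of eigenvalues and form $\rho\oplus\omega$ and $\rho\otimes\omega$. Let $\mathsf f_d$ be the flat state of rank $d$.

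**Lemma 2.** *Let $N$ be a gauge and $\nu=N(\mathsf f_1)$.*

*(a) $N(\sigma)\le N(\rho)+\operatorname{tr}(\sigma-\rho)_+$. Hence $N$ is continuous and depends only on the non-zero eigenvalues. Also $\nu>0$ and $N(\rho)\ge\nu\|\rho\|$.*

*(b) $N$ does not increase when an operator is replaced by its diagonal in an orthonormal basis.*

*(c) If $\operatorname{rank}\omega\le d$, then $N(\omega)\ge N(\mathsf f_d)\operatorname{tr}\omega$. If $\|\omega\|\le1/d$ and $\operatorname{tr}\omega\le1$, then $N(\omega)\le N(\mathsf f_d)$.*

*(d) If $N$ is a Lyapunov gauge and $\rho\rightsquigarrow\sigma$, then $N(\sigma)\le N(\rho)$.*

Lyapunov gauges always exist. For each $d$, one is

$$N_d(\rho)=\sup_{\Phi\in\mathcal S}\ \big(\text{sum of the $d$ largest eigenvalues of }\Phi(\rho)\big).$$

By Lemma 2, every Lyapunov gauge satisfies $N\ge\nu N_1$. Consequently,

$$\text{the second law fails}\iff\inf_{\mathbb D(\mathcal H)}N_1>0,\qquad\quad \Sigma\text{ is coolable}\iff N_1\equiv1\text{ on }\mathbb D(\mathcal H).\tag{2}$$

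For unit vectors $\psi,\chi$, let $P_\psi$ be the projection onto $\psi$ and put

$$\operatorname{out}(\psi)=\sum_k\|P_\psi^\perp V_k\psi\|^2,\qquad \operatorname{in}(\psi)=\sum_k\|P_\psi^\perp V_k^\dagger\psi\|^2,\qquad J(\psi,\chi)=\sum_k|\langle\psi,V_k\chi\rangle|^2 .$$

Let $v_k=\langle\psi,V_k\psi\rangle$. The two sums in (1) have expectations $\operatorname{in}(\psi)+|v-\lambda|^2$ and $\operatorname{out}(\psi)+|v-\lambda|^2$ in $\psi$. So (1) is equivalent to

$$\operatorname{in}(\psi)\le M\operatorname{out}(\psi)\quad\text{for all unit vectors }\psi .$$

For every $\psi$ there is a unit vector $\chi\perp\psi$ with $J(\psi,\chi)\ge\operatorname{in}(\psi)/r$. Indeed, one can normalize the longest of the vectors $P_\psi^\perp V_k^\dagger\psi$.

**Lemma 3.** *If (1) holds and $\rho\rightsquigarrow\sigma$ are states, then $\|\sigma\|\le\max\{\|\rho\|,M/(M+1)\}$.*

*Proof.* As long as $p(t)=\|T_t\rho\|$ exceeds $1/2$, it is a simple eigenvalue and hence differentiable. Write $T_t\rho=pP_\psi+\omega$ with $\omega\psi=0$. Then

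$$\dot p=-p\operatorname{out}(\psi)+\sum_k\langle V_k^\dagger\psi,\omega V_k^\dagger\psi\rangle\le-p\operatorname{out}(\psi)+(1-p)\operatorname{in}(\psi).\tag{3}$$

This is non-positive when $p>M/(M+1)$. Lemma 1 finishes the proof. ∎

### 2.2 Combining Direct Sums with Typical Subspaces

A quiet sector lets us act on part of the spectrum while the rest is stored.

**Lemma 4 (Shielding).** *If the noise has a quiet sector and $\rho\rightsquigarrow\sigma$, then $\rho\oplus\omega\rightsquigarrow\sigma\oplus\omega$ and $\rho\otimes\omega\rightsquigarrow\sigma\otimes\omega$ for all $\omega\in\mathcal B^1_+$.*

The proof is in Appendix A. Write $\rho\trianglerighteq\sigma$ if $N(\rho\oplus\omega)\ge N(\sigma\oplus\omega)$ for all Lyapunov gauges $N$ and all $\omega$. Given a quiet sector, $\rho\rightsquigarrow\sigma$ implies $\rho\trianglerighteq\sigma$.

**Proposition 1.** *If two states satisfy $\rho\trianglerighteq\sigma$ and $S(\sigma)<S(\rho)$, then the second law fails.*

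This is proved in Appendix B. To apply it, we use the classical rate equation of the reduced control system in [14]. For an orthonormal basis $(e_i)$, put $J_{ij}=J(e_i,e_j)$ and

$$(Qx)_i=\sum_j(J_{ij}x_j-J_{ji}x_i),\qquad x\in\ell^1 .$$

Let $\mathcal P$ map an operator to its diagonal. On diagonal operators, $\mathcal PT_s=1+sQ+O(s^2)$, so $(\mathcal PT_{t/n})^n\to e^{tQ}$. Given a quiet sector, Lemmas 2 and 4 therefore yield

$$x\trianglerighteq e^{tQ}x\qquad\text{for all }x\in\ell^1_+,\ t\ge0.\tag{4}$$

**Proposition 2.** *Suppose that the noise has a quiet sector.*

*(a) Let $(\psi_n,\chi_n)$ be orthonormal pairs with $J_n=J(\psi_n,\chi_n)>0$. If $\operatorname{out}(\psi_n)/J_n\to0$ and $\operatorname{out}(\chi_n)\le CJ_n$ for a constant $C$, then both laws fail.*

*(b) Let $x\in\ell^1$ have positive entries, and let its normalization have finite entropy. Suppose that there is $C\ge1$ with $x_j\le Cx_i$ whenever $J_{ij}>0$. If*

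$$\mathcal E(x):=\sum_{i,j}J_{ij}\,x_j\log(x_j/x_i)<0,$$

*then the second law fails.*

*Proof.* (a) The third law fails because $\operatorname{in}(\psi_n)\ge J_n$. Take a basis starting with $\psi_n,\chi_n$, and let $x(t)=e^{tQ}(p,\mu,0,\dots)$. Then

$$\dot x_2\ge-CJ_nx_2,\qquad \dot x_1\ge-\operatorname{out}(\psi_n)x_1+J_nx_2 .$$

Hence $x_1(1/J_n)\ge e^{-\operatorname{out}(\psi_n)/J_n}(p+e^{-C}\mu)$. Letting $n\to\infty$ in (4) gives $(p,\mu)\trianglerighteq(p+e^{-C}\mu)$. Applying this to the eigenvalues of a state one after another shows $N_1\ge e^{-C}$ on $\mathbb D(\mathcal H)$.

(b) Normalize $x$ and put $h_i=-\log x_i$. For large $q$, the matrix $\Pi=1+Q/q$ is stochastic, and each of its steps raises $h$ by at most $\log C$. Thus

$$\langle h,\Pi x\rangle=S(x)+\mathcal E(x)/q,\qquad \langle h,\Pi^nx\rangle\le S(x)+n\log C .$$

Gibbs' inequality and $e^{tQ}=e^{-qt}\sum_n(qt)^n\Pi^n/n!$ give

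$$S(e^{tQ}x)\le\langle h,e^{tQ}x\rangle\le S(x)+te^{-qt}\mathcal E(x)+O(t^2).$$

For small $t>0$ this is less than $S(x)$. Now apply (4) and Proposition 1. ∎

## 3. Idea behind the Main Result

Either law prevents cooling, by (2) and Lemma 3. We sketch the converse here and prove it in Appendix C.

If the second law fails, a fixed fraction of any state can be gathered into one level, however widely the state was spread. If the third law fails, a small level can feed a much larger one. With a quiet sector we alternate between these operations. The largest eigenvalue is stored while the remainder is concentrated, and the concentrated part then increases it. This cannot stall below one.

Without a quiet sector, failure of the third law produces a stationary pure state with non-zero inflow. Reserving this state for storage could disrupt the protocols that concentrate the remainder. However, the reservation changes the generator only through operators of finite rank. For a remainder $\rho$, the resulting error accrues at a rate $O(\|\rho\|)$, while population can be collected at a rate proportional to $\|\rho\|$. Balancing the two yields a Lyapunov gauge, which obeys the second law unless all population can be collected.

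Neither law implies the other. The proof of Theorem 2(c) shows that the shifts with $1/2<\alpha<1$ obey only the third law. The following term obeys only the second.

**Example.** For $\varepsilon=1,\frac12,\frac13,\dots$, take a block with orthonormal basis $(e_l,f_l)_{l\ge0}$ and set

$$Ve_0=e_1+\varepsilon f_0,\qquad Ve_l=e_{l+1}\ \ (l\ge1),\qquad Vf_l=3\varepsilon^2f_{l+1}\ \ (l\ge0).$$

Let $V$ be the direct sum of these blocks. Since $\operatorname{in}(f_0)=\varepsilon^2$ and $\operatorname{out}(f_0)=9\varepsilon^4$, the third law fails.

Every basis vector $i$ other than an $e_0$ has a unique predecessor $i^-$, with matrix element $w_i=V_{ii^-}$. The operator $V^\dagger V$ is diagonal with entries $g_j=\sum_{i^-=j}w_i^2$. Factor $w_i^2=a_ib_i$ by taking $a_{f_0}=\frac13$ and $b_{f_0}=3\varepsilon^2$, and $a_i=b_i=w_i$ otherwise. Put $b_{e_0}=0$ and $A_j=\sum_{i^-=j}a_i$.

Then $A_j^2+b_j^2\le2g_j$ for all $j$. At $e_0$ this reads $16/9\le2(1+\varepsilon^2)$, and elsewhere it is an equality. Therefore

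$$\begin{aligned}\operatorname{tr}(\rho V\rho V^\dagger)&\le\sum_{i,k}w_iw_k|\rho_{i^-k^-}||\rho_{ik}|\le\tfrac12\sum_{j,l}(A_jA_l+b_jb_l)|\rho_{jl}|^2\\&\le\tfrac12\sum_{j,l}(g_j+g_l)|\rho_{jl}|^2=\operatorname{tr}(\rho^2V^\dagger V).\end{aligned}$$

So the purity never increases, and the Hilbert–Schmidt norm furnishes a second law.

The example also shows that the condition $\sum_k[V_k,V_k^\dagger]\le0$ of Lidar, Shabani and Alicki [11], which suffices for non-increasing purity, is not necessary even for one bounded term.

## 4. Conclusions and Outlook

For finitely many bounded Lindblad terms and an operator controllable Hamiltonian part, the two laws are the only obstructions to cooling. Given a quiet sector, they are also the only obstructions to reaching all states. For a generic single term, even all channels can be approximated.

Several questions remain. The proofs use that the $V_k$ are bounded and finite in number, and they give no bounds on control times. We do not know a simpler test for the second law that is exact in general. We also have no exact criterion for universality when the $C^*$-algebra of the noise contains non-zero compact operators.

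## Appendix A: Notation and Basics

Put $g=2\sum_k\|V_k\|^2$. It bounds $\Gamma$ both in trace norm and in operator norm. Channels are trace-norm contractions, so composition is jointly continuous in the strong topology.

*Proof of Lemma 1.* Strong convergence of isometries implies strong convergence of the associated channels, and every isometry is a strong limit of unitaries. By (A2), all $\operatorname{Ad}_W$ thus lie in $\mathcal S$.

We use Trotter's formula [16, Thm. X.51], as in [21, App. D]: if $A$, $B$ and the closure of $A+B$ generate contraction semigroups, then $(e^{tA/n}e^{tB/n})^n$ converges strongly to the third semigroup. The choice $A=i\operatorname{ad}_{H_0}$, $B=-i\operatorname{ad}_{H_0}-\Gamma$ gives $T_t\in\mathcal S$. The choice $A=-i\operatorname{ad}_H$, $B=-\Gamma$ obtains every $e^{-t(i\operatorname{ad}_H+\Gamma)}$ from unitary channels and the $T_t$.

Finally, replacing $V_k$ by $cV_k-\lambda_k$ rescales $\Gamma$ and adds a bounded Hamiltonian term. ∎

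*Proof of Lemma 2.* (a) Use $\sigma\le\rho+(\sigma-\rho)_+$. Subadditivity and continuity give $N\le\nu\operatorname{tr}$, so $\nu>0$. The last bound holds because $N$ preserves order.

(b) For a projection $P$, the operator $P\rho P+P^\perp\rho P^\perp$ is the mean of $\rho$ and its conjugate by $\mathbf 1-2P$. The diagonal is a limit of such steps.

(c) For the first claim, average over the cyclic permutations of $d$ levels. For the second, assume by continuity that $\omega$ has finite rank. Its eigenvalues then lie in the polytope $\{0\le x_i\le1/d,\ \sum x_i\le1\}$. Each vertex has at most $d$ non-zero entries, all equal to $1/d$.

(d) The channels that do not increase $N$ form a strongly closed semigroup. Apply Lemma 1. ∎

**Lemma 5 (Simulation).** *Let $V'$ be a bounded $r$-tuple on a separable infinite dimensional space $\mathcal H'$. Suppose that for every finite dimensional $F\subset\mathcal H'$ and every $\varepsilon>0$ there is an isometry $W:F+\sum_kV_k'F\to\mathcal H$ with $\|(V_kW-WV_k')|_F\|\le\varepsilon$ for all $k$. Then $\mathcal S(V')\subseteq\mathcal S(V)$ under any unitary identification of $\mathcal H'$ with $\mathcal H$.*

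*Proof.* Extending the isometries gives unitaries $U_n$ such that $A_{k,n}=U_n^\dagger V_kU_n\to V_k'$ strongly. Put

$$G=\sum_kV_k'^\dagger V_k',\qquad E_n=\sum_kA_{k,n}^\dagger A_{k,n}-G .$$

Then $E_n\to0$ weakly. Choose finite-rank projections $P_n$ increasing to $\mathbf 1$ so slowly that $\|P_nE_nP_n\|\to0$, and set

$$K_n=-\tfrac12(G+E_n)+\tfrac12(P_n^\perp E_nP_n-P_nE_nP_n^\perp).$$

The last term is skew-adjoint. By Lemma 1, the map

$$L_n(X)=K_nX+XK_n^\dagger+\sum_kA_{k,n}XA_{k,n}^\dagger$$

generates a semigroup in $\mathcal S(V)$.

The $K_n$ are uniformly bounded and $K_nP_n=-\frac12GP_n-\frac12P_nE_nP_n$. Hence $K_n\to-G/2$ strongly. So the uniformly bounded maps $L_n$ converge to the generator belonging to $V'$, first on rank-one operators and then on the whole trace class. Their exponentials converge strongly as well. ∎

*Proof of Lemma 4.* By Lemma 1, assume $\lambda=0$ in Definition 2(c). We apply Lemma 5 to $V'=V\oplus0$ on $\mathcal H\oplus\mathcal H$.

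Given $F=F_1\oplus F_2$, let $W$ be the inclusion on $F_1'=F_1+\sum_kV_kF_1$. The span of $\dim F_1'+\dim F_2$ vectors $\xi_n$ contains a subspace of dimension $\dim F_2$ orthogonal to $F_1'$. Let $W$ map $F_2$ onto it. If the chosen indices $n$ are large, all $V_k$ are as small there as required.

The semigroup of $V'$ sends $\rho\oplus\omega$ to $T_t\rho\oplus\omega$, and unitaries can act on the first summand alone. This proves the first claim. For the second, write $\rho\otimes\omega=\bigoplus_j\omega_j\rho$, transform one summand at a time, and pass to the limit. ∎

## Appendix B: Proof of the Entropy Criterion

The argument uses typical subspaces [17]. Tensor powers were applied to symmetric norms in a related way in [1].

*Proof of Proposition 1.* The relation $\trianglerighteq$ is transitive, homogeneous, closed and compatible with direct sums. As in Lemma 4, it is then compatible with tensor products. Hence $\rho^{\otimes n}\trianglerighteq\sigma^{\otimes n}$.

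Fix $S(\sigma)<a<b<S(\rho)$. Let $\varepsilon_n$ be the sum of the eigenvalues of $\rho^{\otimes n}$ above $e^{-nb}$, plus the sum of the eigenvalues of $\sigma^{\otimes n}$ below $e^{-na}$. At most $e^{na}$ eigenvalues of $\sigma^{\otimes n}$ are $\ge e^{-na}$. So Lemma 2(a) and (c) give, for every Lyapunov gauge $N$,

$$N(\mathsf f_d)\ge N(\mathsf f_{\lfloor e^{na}\rfloor})-\varepsilon_n\qquad\text{whenever }1\le d\le e^{nb}.\tag{5}$$

Choose $1<q<b/a$ and $n_j=\lceil q^j\rceil$. We claim that $\sum_j\varepsilon_{n_j}<\infty$. Let $X_i$ be independent copies of a variable $X\ge0$ with finite mean, and let $\eta>0$. For large $n$, truncation at $n$ and Chebyshev's inequality give

$$\mathbb P\Big(\Big|\sum_{i\le n}X_i-n\,\mathbb EX\Big|>\eta n\Big)\le n\,\mathbb P(X>n)+\frac{4}{\eta^2n}\,\mathbb E[X^2;X\le n].$$

The right side is summable along $(n_j)$, because $\sum_{n_j<x}n_j=O(x)$ and $\sum_{n_j\ge x}1/n_j=O(1/x)$. Apply this to the variable that equals $-\log p$ with probability $p$, where $p$ runs over the eigenvalues of $\sigma$, and likewise for $\rho$. If $S(\rho)=\infty$, first cap the latter variable so that its mean is finite and exceeds $b$. This proves the claim.

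Put $d_j=\lfloor e^{n_ja}\rfloor$. Choose $j_0$ such that $d_{j+1}\le e^{n_jb}$ for all $j\ge j_0$ and $\sum_{j\ge j_0}\varepsilon_{n_j}\le\frac12$. Take $d=d_{j_0}$ and $N=N_d$, so that $N(\mathsf f_d)=1$. Iterating (5) gives $N(\mathsf f_{d_j})\ge\frac12$ for all $j\ge j_0$.

By Lemma 2(c) and continuity, $N_d\ge\frac12$ on all states. Hence $N_1\ge1/(2d)$ on all states, and (2) completes the proof. ∎

## Appendix C: Proof of Theorem 1

**Part (a).** Necessity follows from (2) and Lemma 3. For sufficiency, assume that both laws fail.

***Case 1: there is a quiet sector.*** By (2), $N_1>c\operatorname{tr}$ on non-zero operators, for some $c>0$. Suppose that $p^*=N_1(\rho)<1$ for a state $\rho$, and put $\mu=c(1-p^*)$.

There are $p\le p^*$ arbitrarily close to $p^*$ with $\rho\rightsquigarrow(p)\oplus\omega$ and $\operatorname{tr}\omega=1-p$. Moreover, $\omega\rightsquigarrow\omega'$ for some $\omega'$ with $\|\omega'\|\ge\mu$. Lemma 4 gives $p^*\ge N_1((p,\mu))$, and by continuity $p^*\ge N_1((p^*,\mu))$.

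Since the third law fails, there are orthonormal $\psi,\chi$ with $\mu J(\psi,\chi)>\operatorname{out}(\psi)$. For small $t>0$ we obtain

$$p^*\ge\langle\psi,T_t(p^*P_\psi+\mu P_\chi)\psi\rangle=p^*+t\big(\mu J(\psi,\chi)-p^*\operatorname{out}(\psi)\big)+O(t^2)>p^*,$$

a contradiction.

***Case 2: there is no quiet sector.***

**Step 1: a stationary state with inflow.** Choose $\psi_n$ with $\operatorname{in}(\psi_n)>n\operatorname{out}(\psi_n)$. Pass to a subsequence along which $v^{(n)}=(\langle\psi_n,V_k\psi_n\rangle)_k$ converges. By Lemma 1, we may shift the $V_k$ so that the limit is zero.

Put $G=\sum_kV_k^\dagger V_k$ and $E=\ker G$. As there is no quiet sector, zero is not in the essential spectrum of $G$. So $G\ge\delta^2$ on $E^\perp$ for some $\delta>0$.

Suppose that all $V_k^\dagger$ vanish on $E$. Then $E$ reduces all $V_k$, and both sums in (1) equal $|\lambda|^2$ on $E$. On $E^\perp$, the right-hand sum is at least $\delta^2/4$ when $|\lambda|\le\delta/2$. Thus (1) holds with one constant for all these $\lambda$. Taking $\lambda=v^{(n)}$ contradicts the choice of $\psi_n$.

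Hence there are orthonormal $\psi,\chi$ with $V_k\psi=0$ for all $k$ and $a:=J(\psi,\chi)>0$. With $P=P_\psi$, we have $T_tP=P$.

**Step 2: the population that can be collected.** Let $\mathcal S_P=\{\Phi\in\mathcal S\mid\Phi(P)=P\}$ and

$$\hat B(X)=\sup_{\Phi\in\mathcal S_P}\langle\psi,\Phi(X)\psi\rangle,\qquad X\in\mathcal B^1_+ .$$

On operators supported in $\psi^\perp$ this is a gauge, and it is non-zero because $a>0$. As a function of the non-zero eigenvalues, it defines a gauge $B$ on $\mathcal H$.

The functional $\hat B$ is convex and does not increase under $\mathcal S_P$, which contains conjugation by $\mathbf 1-2P$. Therefore, if $X\psi=0$ and $\Phi\in\mathcal S_P$,

$$B(X)\ge\langle\psi,\Phi(X)\psi\rangle+B\big(P^\perp\Phi(X)P^\perp\big).\tag{6}$$

Put $\beta=\inf_{\mathbb D(\mathcal H)}B$. For a state $X$ with $X\psi=0$, taking the supremum over $\Phi$ in (6) gives $B(X)\ge B(X)+\beta(1-B(X))$. If $\beta>0$, then $B\equiv1$ on states and $\Sigma$ is coolable. It remains to show $\beta>0$.

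**Step 3: comparison with the noise.** Let $\rho\in\mathcal B^1_+$ be non-zero with a non-trivial kernel. Choose unit vectors $e,f$ with $\rho e=\|\rho\|e$ and $\rho f=0$. There is a unitary $W$ with $We=\chi$ and $Wf=\psi$ that is the identity on $\{e,f,\chi,\psi\}^\perp$. For $s>0$, put

$$X=W\rho W^\dagger,\qquad Z=W^\dagger P^\perp,\qquad \rho'=Z\,T_s(X)\,Z^\dagger .$$

Then $X\psi=0$, $ZXZ^\dagger=\rho$, $\rho'f=0$ and $\operatorname{tr}\rho'\le\operatorname{tr}\rho$.

Since $Z$ is a contraction with $\operatorname{rank}(Z-\mathbf 1)\le4$, every bounded $Y$ satisfies $\|ZYZ^\dagger-Y\|_1\le16\|Y\|$. Using this for $Y=\Gamma(X)$ and for $Y=X$ gives

$$\|Z\Gamma(X)Z^\dagger-\Gamma(\rho)\|_1\le32g\|\rho\| .$$

Taylor's formula and $X\ge\|\rho\|P_\chi$ now yield

$$\|\rho'-T_s\rho\|_1\le32gs\|\rho\|+g^2s^2\operatorname{tr}\rho,\qquad \langle\psi,T_s(X)\psi\rangle\ge as\|\rho\|-g^2s^2\operatorname{tr}\rho .$$

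Put $\kappa=a/(32g)\le1$. Then (6) with $\Phi=T_s$ gives

$$B(\rho')+\kappa\|\rho'-T_s\rho\|_1\le B(\rho)+2g^2s^2\operatorname{tr}\rho .$$

For $\rho=0$ the same holds with $\rho'=0$. Repeat this step $n$ times with $s=t/n$ and sum the inequalities. As the $T_s$ are contractions, we obtain $\rho_n\ge0$ with

$$B(\rho_n)+\kappa\|\rho_n-T_t\rho\|_1\le B(\rho)+2g^2t^2\operatorname{tr}\rho/n.\tag{7}$$

**Step 4: a Lyapunov gauge.** Define

$$N(\sigma)=\inf_{\rho\in\mathcal B^1_+}\big(B(\rho)+\kappa\operatorname{tr}(\sigma-\rho)_+\big).$$

The map $Y\mapsto\operatorname{tr}Y_+$ is sublinear and order preserving, and it does not increase under channels. Together with Lemma 2(a), this shows that $N$ is a gauge with $\kappa B\le N\le B$.

By continuity, the infimum may be restricted to $\rho$ of finite rank. For such $\rho$, inequality (7) gives

$$\begin{aligned}N(T_t\sigma)&\le B(\rho_n)+\kappa\|T_t\rho-\rho_n\|_1+\kappa\operatorname{tr}(T_t\sigma-T_t\rho)_+\\&\le B(\rho)+\kappa\operatorname{tr}(\sigma-\rho)_++O(1/n).\end{aligned}$$

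Hence $N$ is a Lyapunov gauge. Since the second law fails, $\beta\ge\inf_{\mathbb D(\mathcal H)}N>0$. This proves part (a).

**Part (b).** The entropy statement follows from Lemma 4 and Proposition 1. Combined with part (a), it gives (iv)⇒(i). Lemma 3 gives (iii)⇒(iv), and (ii)⇒(iii) is clear.

For (i)⇒(ii), note that the third law fails, so $\operatorname{out}(\chi)>0$ for some $\chi$. By (3), the state $\tau=T_tP_\chi$ has $\|\tau\|<1$ for small $t>0$. Every state can be cooled to $\mathsf f_1$, and Lemma 4 gives $\mathsf f_1\rightsquigarrow\tau^{\otimes n}$ for all $n$.

Let the target have finite rank and eigenvalues $s_1,\dots,s_d$. Split the eigenvalues of $\tau^{\otimes n}$ into $d$ groups whose sums differ from $s_1,\dots,s_d$ by at most $\|\tau\|^n$. Cool each group to a single level while shielding the others, and let $n\to\infty$. Since finite-rank states are dense, $\Sigma$ is controllable. ∎

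## Appendix D: Proof of Theorem 2

In all three parts there is a quiet sector. So $\Sigma$ is controllable exactly when both laws fail.

**Part (a).** A normal $V$ satisfies (1) with $M=1$. Conversely, suppose that $\Sigma$ is not controllable. Proposition 2(a), applied to a constant sequence, shows that every eigenvector of $V$ is an eigenvector of $V^\dagger$.

We claim that there is $C>0$ with

$$\|Ay\|^2\le C\|y\|\,\|A^2y\|\qquad\text{for all }y\in\mathcal H\text{ and all }A=V-\lambda.\tag{8}$$

Otherwise, for every $\varepsilon\in(0,1)$ there are $A$ and a unit vector $y$ with $s=\|Ay\|>0$ and $\|A^2y\|\le\varepsilon s^2$. Put $\psi=Ay/s$, so that $\|A\psi\|\le\varepsilon s$. Then $y$ is not parallel to $\psi$.

Write $y=c\psi+b\chi$ with a unit vector $\chi\perp\psi$ and $0<b\le1$. From $bA\chi=s\psi-cA\psi$ we get

$$\operatorname{out}(\psi)\le\varepsilon^2s^2,\qquad J(\psi,\chi)\ge(1-\varepsilon)^2s^2/b^2,\qquad\operatorname{out}(\chi)\le(1+\varepsilon)^2s^2/b^2 .$$

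As $\varepsilon\to0$, Proposition 2(a) applies, a contradiction. This proves (8).

The closed span $\mathcal H_0$ of the eigenvectors reduces $V$, and $V$ is normal on it. Suppose that $\mathcal H_0^\perp\ne0$. Let $V_\perp$ be the restriction of $V$ to $\mathcal H_0^\perp$, and $R(z)$ its resolvent. For a unit vector $u\in\mathcal H_0^\perp$, put $w(z)=\|R(z)u\|^2$. Inequality (8) with $y=R(z)^2u$ gives

$$\Delta w=4\|R(z)^2u\|^2\ge4w^2/C^2 .$$

We use a comparison argument of Keller–Osserman type [15]. Consider a closed disc $|z-z_0|\le d$ in the resolvent set, and let

$$\tilde w(z)=\frac{6C^2d^2}{(d^2-|z-z_0|^2)^2}.$$

Then $\Delta\tilde w\le4\tilde w^2/C^2$, and $\tilde w\to\infty$ at the boundary. At a positive interior maximum of $w-\tilde w$ we would have $\Delta(w-\tilde w)>0$, which is impossible. So $w(z_0)\le6C^2/d^2$, that is,

$$\|R(z)\|\le\sqrt6\,C\big/\operatorname{dist}(z,\operatorname{spec}V_\perp).$$

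The spectrum of $V_\perp$ is non-empty, compact and countable, so it has an isolated point. By the last bound, this point is a simple pole of $R$ and hence an eigenvalue. This contradicts the definition of $\mathcal H_0$. Therefore $V$ is normal.

**Part (b).** We show that if the third law fails, then so does the second. Choose $e_1$ with $\operatorname{in}(e_1)>2\operatorname{out}(e_1)$. Let $F_0$ be a finite dimensional subspace containing $e_1$ and all $V_ke_1$ and $V_k^\dagger e_1$.

Let $F_{l+1}$ be spanned by $F_l$, all $V_kF_l$, and the next vector of a fixed orthonormal basis. Then $\dim F_l\le(r+2)^l\dim F_0$, and the union of the $F_l$ is dense. Take an orthonormal basis that starts with $e_1$ and is adapted to these spaces.

Let $x$ equal $2$ on $e_1$, equal $1$ on the other basis vectors of $F_0$, and equal $(r+3)^{-l}$ on those of $F_l\ominus F_{l-1}$. Then $x$ satisfies the summability, entropy and ratio conditions of Proposition 2(b). Apart from transitions out of $e_1$, only transitions into the next layer contribute positively to $\mathcal E(x)$. With $P_0$ the projection onto $F_0$,

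$$\mathcal E(x)\le\big(2\operatorname{out}(e_1)-\operatorname{in}(e_1)\big)\log2+\log(r+3)\sum_k\|P_0^\perp V_k\|_2^2 .$$

Since the $V_k$ are Hilbert–Schmidt, this is negative for a suitable $F_0$.

**Part (c).** Put $q_n=(1+1/n)^\alpha$ for $n\ge1$, $q_0=0$, and $A=V-\lambda$. Then

$$\|A^\dagger y\|^2=\|Ay\|^2+\sum_{n\ge1}(q_{n-1}-q_n)|y_n|^2.\tag{9}$$

For $\alpha\le0$ the sum is non-positive, so the third law holds. For $\alpha>0$, the differences $q_{n-1}-q_n$ with $n\ge2$ lie between positive multiples of $n^{-2}$. Writing $y_n=n^{\alpha/2}a_n$ and $a_0=0$, we have

$$(Ay)_n=n^{\alpha/2}b_n,\qquad b_n=a_{n-1}-\lambda a_n .$$

*Let $0<\alpha<1$.* By (9), the third law follows once $\sum_n|y_n|^2/n^2\le C\|Ay\|^2$ holds uniformly in $\lambda$.

If $n(1-|\lambda|)\le\frac12$, then $|\lambda|^j\ge\frac12$ for all $j\le n$, and therefore $|a_n|\le2\sum_{j\le n}|b_j|$. These indices are controlled by the weighted Hardy inequality [8],

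$$\sum_nn^{\alpha-2}\Big(\sum_{j\le n}|b_j|\Big)^2\le C_\alpha\sum_nn^\alpha|b_n|^2\qquad(\alpha<1).$$

All other indices satisfy $1/n<2(1-|\lambda|)$. They contribute at most $4(1-|\lambda|)^2\|y\|^2\le4\|Ay\|^2$, because $\|Vy\|\ge\|y\|$.

*Let $\alpha\ge1$.* For $\lambda>1$, take $a_n=\lambda^{-n}$ for $n\geq1$. Then $\|Ay\|=1$, while (9) gives

$$\|A^\dagger y\|^2\ge1-q_1+c\sum_{n\ge2}n^{\alpha-2}\lambda^{-2n}$$

with $c>0$. This diverges as $\lambda\downarrow1$, so the third law fails.

*Let $\alpha>1/2$.* Take $x_n=ne^{-sn}$ in Proposition 2(b). As $s\downarrow0$,

$$\begin{aligned}\mathcal E(x)&=\sum_nq_n\,ne^{-sn}\big(s-\log(1+1/n)\big)\\&=\sum_ne^{-sn}(sn-1)-(\alpha-\tfrac12)\sum_n\frac{e^{-sn}}n+O(1)=-(\alpha-\tfrac12)\log\tfrac1s+O(1).\end{aligned}$$

So the second law fails. Altogether, both laws fail exactly when $\alpha\ge1$. ∎

## Appendix E: Proof of Theorem 3

**Lemma 6.** *Let $V'$ be a coolable tuple on $\mathcal H'$. If $\mathcal S(\mathbf 1\otimes V')\subseteq\mathcal S(V)$ under a unitary identification of $\mathcal H\otimes\mathcal H'$ with $\mathcal H$, then $\Sigma$ is universal.*

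*Proof.* Choose a faithful state $\rho$ on $\mathcal H'$ and $\Phi_n\in\mathcal S(V')$ with $\Phi_n(\rho)\to P_\psi$. For a unit vector $x$ in the span of finitely many eigenvectors of $\rho$, the projection $P_x$ is dominated by a multiple of $\rho$. Hence $\Phi_n(P_x)\to P_\psi$. It follows that $\Phi_n$ converges strongly to the reset $\mathcal R(X)=\operatorname{tr}(X)P_\psi$. Thus $\operatorname{id}\otimes\mathcal R\in\mathcal S(V)$.

Let $\Lambda$ be any channel, with Stinespring isometry $W:\mathcal H\to\mathcal H\otimes\mathcal H'$. By Lemma 1, $\mathcal S(V)$ contains $(\operatorname{id}\otimes\mathcal R)\circ\operatorname{Ad}_W$, which maps $X$ to $\Lambda(X)\otimes P_\psi$.

Choose unitaries $U_n$ with $U_n(e_j\otimes\psi)=e_j$ for the first $n$ vectors of an orthonormal basis of $\mathcal H$. Then $U_n(\Lambda(X)\otimes P_\psi)U_n^\dagger\to\Lambda(X)$ for all $X$. ∎

Let $\mathcal A$ be the unital $C^*$-algebra generated by the $V_k$. Let $\pi$ be a unital representation on a separable space that vanishes on the compact operators in $\mathcal A$. Voiculescu's theorem [20] provides unitaries $U_n$ with

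$$\|U_n^\dagger AU_n-A\oplus\pi(A)\|\to0\qquad\text{for all }A\in\mathcal A .$$

Apply this to $\mathbf 1\otimes\pi$ and restrict $U_n$ to the second summand. Lemmas 5 and 6 then give:

$(*)$ *If such a $\pi$ acts on an infinite dimensional space and $\pi(V)$ is coolable, then $\Sigma$ is universal.*

**Part (a).** Here $\pi=\operatorname{id}$ is admissible in $(*)$, so coolability implies universality. The converse is trivial. Now apply Theorem 1(a).

**Part (b), bounded operators.** Suppose that there are $\mu\in\mathbb C$ and weakly null unit vectors $x_n$ with

$$(V-\mu)x_n\to0,\qquad\liminf_n\|(V-\mu)^\dagger x_n\|>0.\tag{10}$$

A weak-$*$ cluster point of the vector states $\langle x_n,\cdot\,x_n\rangle$ vanishes on the compact operators in $\mathcal A$, and so does its GNS representation. In this representation, $V$ has an eigenvector that is not an eigenvector of $V^\dagger$. An infinite multiple of it is therefore coolable, by Proposition 2(a) and Theorem 1. By $(*)$, condition (10) implies universality.

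It remains to find an open set of operators satisfying (10) arbitrarily near a given $V$. Let $\lambda$ be a point of the essential spectrum of $V$ with maximal real part, and let $\varepsilon>0$. By [6], there is an orthonormal sequence with $\sum_n\|(V-\lambda)\xi_n\|^2<\varepsilon^2$. Let $P$ project onto its closed span. Then $V-(V-\lambda)P$ is a compact perturbation of $V$, within distance $\varepsilon$, that acts as $\lambda$ on the range of $P$.

Split $P=P_1+P_2$ into two projections of infinite rank. A further perturbation of norm at most $2\varepsilon$ produces

$$\tilde V=\begin{pmatrix}\mu&\varepsilon&*\\0&\lambda&*\\0&0&D\end{pmatrix},\qquad\mu=\lambda+\varepsilon,$$

with respect to $P_1,P_2,P^\perp$. Here $D-z$ is Fredholm whenever $\operatorname{Re}z>\operatorname{Re}\lambda$. So $\mu$ is an isolated point of the essential spectrum of $\tilde V$.

Riesz projections in the Calkin algebra depend continuously on the operator. Hence every $V'$ near $\tilde V$ has a non-empty isolated part of its essential spectrum near $\mu$. Take a boundary point $\mu'$ of this part, and orthonormal $x_n$ with $(V'-\mu')x_n\to0$. Put $\delta=\|V'-\tilde V\|+|\mu'-\mu|$, which tends to zero as $V'\to\tilde V$.

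The lower right $2\times2$ block of $\tilde V-\mu$ is Fredholm, so $\limsup_n\|P_1^\perp x_n\|=O(\delta)$. Since $\|(\tilde V-\mu)^\dagger P_1x\|\ge\varepsilon\|P_1x\|$ for all $x$, we obtain

$$\liminf_n\|(V'-\mu')^\dagger x_n\|\ge\varepsilon-O(\delta).$$

Thus (10) holds throughout a neighbourhood of $\tilde V$.

**Part (b), compact operators.** The strong topology on channels is separable and metrizable. Universality means that each member of a countable dense family of channels is approximated, to each accuracy $1/n$, by a finite product of unitary channels and maps $T_t$. Each such condition is open in $V$, so the universal terms form a $G_\delta$ set.

For density, approximate a given compact operator by an operator $V$ that is the direct sum of a finite matrix and the blocks

$$V\chi_j=\varepsilon_j\psi_j,\qquad V\psi_j=0\qquad(j\ge1),$$

where the $\varepsilon_j>0$ are small and decrease to zero. Fix $n$. For $j\le n$, put $t_j=\varepsilon_n/\varepsilon_j$ and

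$$\chi_j'=t_j\chi_j+(1-t_j^2)^{1/2}\psi_{n+j}.$$

Then $V\chi_j'=\varepsilon_n\psi_j$. The vectors $\psi_j,\chi_j'$ with $j\le n$, together with the $\psi_l$ with $l>2n$, are orthonormal. They span an invariant subspace on which $V/\varepsilon_n$ acts as $(\mathbf 1_n\otimes\sigma_-)\oplus0$, where $\sigma_-$ is the qubit lowering operator.

By Lemmas 1 and 5, $\mathcal S(V)$ contains the semigroups of all these operators. It therefore contains their strong limit, the semigroup of $V'=\mathbf 1\otimes\sigma_-$ with infinite multiplicity. The operator $V'$ is coolable by Proposition 2(a) and Theorem 1, and it is unitarily equivalent to $\mathbf 1\otimes V'$. Lemma 6 completes the proof. ∎
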